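\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\allowdisplaybreaks

\title{Near-Optimal Social Learning with Decision Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work examines social learning when each agent reveals only its current decision, namely, the name of its most likely hypothesis with no probability attached. We introduce a belief update in which agents reward the hypotheses named by their neighbors and discount the one they named themselves. Under global identifiability, on every strongly connected directed network, all agents make finitely many mistakes almost surely. With independent agents, uniform priors and doubly stochastic weights, the expected number of mistakes of each agent in $T$ rounds exceeds that of a Bayesian fusion center by $O(\sqrt{T}\log^3T)$. This bound is uniform over {\em all} likelihood models and requires no tuning. When data are weakly informative, sharing decisions is thus, to first order, as good as sharing all the data.
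\end{abstract}

\section{Introduction and Related Work}

How a group forms an opinion from dispersed observations is a central question in the study of networked systems. In non-Bayesian social learning, agents alternate between a local Bayesian update and the pooling of their neighbors' belief vectors. This is known to reveal the true state of nature whenever the network as a whole can identify it \cite{jadbabaie,zhao,nedic,lalitha}. Bordignon, Matta and Sayed \cite{source,journal} asked how much of the belief vector can be withheld, and showed that discussing one fixed hypothesis can make the network certain of a false one. At the end of \cite{source}, they suggested that each agent share instead the {\em largest} entry of its belief. Their simulations of that scheme displayed both learning and mislearning.

Here we keep this choice of topic and make the message poorer still. As an illustration, imagine a team of physicians following a patient who has either influenza, a cold or an allergy. One physician runs tests that will eventually exclude a cold, but cannot separate influenza from an allergy. Another can exclude only the allergy. A physician whose belief is $[0.5,0.3,0.2]$ simply says ``influenza''. Nobody reports a degree of confidence, and nobody reports what has been excluded.

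Can such a team find the truth by a simple rule? If it can, how many more wrong diagnoses will its members issue than a single expert who sees every test result?

Earlier work gives reasons for doubt. Agents without recall who observe only actions can agree on a wrong state \cite{rahimian}, while fully Bayesian inference from actions is computationally hard \cite{hazla}. Observing actions does help Bayesian agents \cite{rospuskova}, but their error exponent stays bounded as the network grows \cite{harel,huang}, and this barrier applies to the slowest agent under arbitrary strategies \cite{brandl}. The communication-efficient schemes known to learn under global identifiability use other messages. Some send a probability for a fixed hypothesis, which settles only whether that hypothesis is true \cite{cirillo}, or for a hypothesis drawn by a common random device \cite{kayaalp}. Others send compressed or adaptively quantized beliefs \cite{toghani,mitra}, or the list of all surviving hypotheses \cite{sundaram}. Sharp comparisons with centralized inference are available when entire beliefs are exchanged \cite{shahrampour,scala}.

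This work answers both questions by means of the algorithm in Eqs.~\eqref{eq:bayes}--\eqref{eq:combine} below. Each agent stores only its belief vector, knows only its own likelihoods, and transmits the very decision on which it is judged. We establish that: $i)$ on any strongly connected network, all agents eventually decide correctly (Theorem~\ref{th:learn}); $ii)$ in the setting where full belief sharing tracks the optimal statistic, every agent has regret $O(\sqrt T\log^3T)$ with respect to the fusion center, with a constant that does not depend on the likelihoods (Theorem~\ref{th:regret}, our main result); and $iii)$ in that setting, if the agents have identical likelihoods and the fusion center makes $S^\star$ expected mistakes over its whole lifetime, then every agent makes at most $S^\star+(S^\star)^{1/2+o(1)}$ as $S^\star\to\infty$ (Theorem~\ref{th:total}). In particular, the barrier on error exponents does not prevent the number of mistakes from falling by the full factor $N$, the number of agents. We are not aware of an earlier rule based on decisions alone with guarantee $ii)$ or $iii)$.

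Several ingredients have precedents. Shifting log-odds by a fixed amount upon seeing an action appears in \cite{martins}. Subtracting one's own message in order to preserve a network average is used in quantized consensus \cite{frasca} and in social sampling \cite{sarwate}. For frozen data and symmetric weights, our update is a subgradient step of the kind used in dual decomposition \cite{komodakis}. The idea that unanimous local decisions can certify the centralized one appears, for a fixed batch of data, in \cite{parley}. Lemma~\ref{lem:lead} adapts the cup-game argument of \cite{dietz}, and Lemma~\ref{lem:qv} is a standard type of martingale estimate. What is new is the analysis with streaming data on directed graphs, and its uniformity over the statistical model.

\section{Decision sharing}

A network of $N\ge2$ agents seeks the true hypothesis $\theta_0$ in a set $\Theta$ of $H\geq 2$ elements. At instant $i=1,2,\dots$, agent $k$ receives an observation $\bm{\xi}_{k,i}$ distributed according to $L_k(\xi|\theta_0)$, where $L_k(\xi|\theta)$ is a density or a probability mass function. The vectors $(\bm{\xi}_{1,i},\dots,\bm{\xi}_{N,i})$ are independent and identically distributed over time. Their entries may be dependent unless stated otherwise. Bold font is used for data, beliefs and decisions.

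Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $a_{\ell k}=0$ if it cannot hear $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic and its graph is strongly connected, so that it has a Perron vector $v$:
\begin{equation}
Av=v,\qquad \mathbbm{1}^\top v=1,\qquad v\succ0 .
\end{equation}

\begin{assumption}[Positive initial beliefs]\label{as:init}
The initial beliefs are deterministic, and $\bm{\mu}_{k,0}(\theta)>0$ for all $k$ and $\theta$.\hfill$\square$
\end{assumption}

\begin{assumption}[Common support]\label{as:supp}
For each $k$, the distributions $L_k(\cdot|\theta)$, $\theta\in\Theta$, are mutually absolutely continuous.\hfill$\square$
\end{assumption}

We say that agent $k$ {\em distinguishes} $\theta$ from $\theta'$ if the two distributions differ, that is, if the Bhattacharyya distance
\begin{equation}
\beta_k(\theta,\theta')\triangleq-\log\int\sqrt{L_k(\xi|\theta)L_k(\xi|\theta')}\,d\xi
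\end{equation}
is positive. The integral is a sum for discrete data.

\begin{assumption}[Global identifiability]\label{as:id}
Every pair of distinct hypotheses is distinguished by at least one agent.\hfill$\square$
\end{assumption}

We denote by $\beta$ the minimum of $1/2$ and of all the nonzero values $\beta_k(\theta,\theta')$. We also set
\begin{equation}
h\triangleq2+\log H,\qquad
\kappa\triangleq\frac{N}{\min\{v_ka_{\ell k}:\ \ell\ne k,\ a_{\ell k}>0\}},\qquad
\sigma_0\triangleq\max_{k,\theta,\theta'}\log\frac{\bm{\mu}_{k,0}(\theta)}{\bm{\mu}_{k,0}(\theta')}.
\end{equation}

\subsection{Balanced approach}

Fix the step sizes $\eta_i=\eta\, i^{-\gamma}$, with $\eta>0$ and $0\le\gamma<1$, and let $\I[\cdot]$ be the indicator function. Each agent runs the following recursion:
\begin{align}
\bm{\psi}_{k,i}(\theta)&\propto\bm{\mu}_{k,i-1}(\theta)\,L_k(\bm{\xi}_{k,i}|\theta),\label{eq:bayes}\\
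\bm{m}_{k,i}&=\arg\max_{\theta\in\Theta}\bm{\psi}_{k,i}(\theta),\label{eq:decide}\\
\bm{\mu}_{k,i}(\theta)&\propto\bm{\psi}_{k,i}(\theta)\exp\Big\{\eta_i\Big(\sum_{\ell=1}^Na_{\ell k}\,\I[\bm{m}_{\ell,i}=\theta]-\I[\bm{m}_{k,i}=\theta]\Big)\Big\}.\label{eq:combine}
\end{align}
Ties in \eqref{eq:decide} are broken according to a fixed ordering of $\Theta$. Only $\bm{m}_{k,i}$ is transmitted, and we say that agent $k$ {\em names} this hypothesis. In \eqref{eq:combine}, a neighbor who agrees with agent $k$ has no effect. A neighbor who disagrees transfers some log-belief from the hypothesis named by $k$ to its own. Agreement is therefore never counted as evidence. Moreover, in contrast with \cite{source}, the entries that are not discussed are never flattened.

\subsection{Private evidence and social influence}

We separate the contribution of the data from that of the messages by defining
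\begin{align}
x_{k,i}(\theta)&\triangleq\log\frac{\bm{\mu}_{k,0}(\theta)}{\bm{\mu}_{k,0}(\theta_0)}+\sum_{j=1}^{i}\log\frac{L_k(\bm{\xi}_{k,j}|\theta)}{L_k(\bm{\xi}_{k,j}|\theta_0)},\\
r_{k,i}(\theta)&\triangleq\sum_{j=1}^{i-1}\eta_j\Big(\sum_{\ell=1}^Na_{\ell k}\,\I[\bm{m}_{\ell,j}=\theta]-\I[\bm{m}_{k,j}=\theta]\Big).\label{eq:r}
\end{align}
Note that $x_{k,i}(\theta_0)=0$ and $r_{k,1}=0$. We have $\bm{\psi}_{k,i}(\theta)\propto e^{y_{k,i}(\theta)}$, where the {\em score} and the {\em leading score} are
\begin{equation}
y_{k,i}(\theta)\triangleq x_{k,i}(\theta)+r_{k,i}(\theta),\qquad M_{k,i}\triangleq\max_\theta y_{k,i}(\theta)=y_{k,i}(\bm{m}_{k,i}).\label{eq:score}
\end{equation}
A bar denotes the average over agents with weights $v_k$, as in $\bar x_i(\theta)=\sum_kv_kx_{k,i}(\theta)$. Since $Av=v$,
\begin{equation}
\bar r_i(\theta)=0,\qquad \bar y_i(\theta)=\bar x_i(\theta),\qquad \bar M_i\ge\max_\theta\bar x_i(\theta).\label{eq:conserve}
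\end{equation}
The average log-belief ratio is thus the same as under log-linear pooling of entire beliefs. In particular, whenever the agents are unanimous, their decision maximizes $\bar x_i$. It remains to control how often, and how badly, they disagree.

\section{Convergence analysis}

\subsection{Pathwise estimates}

The three lemmas in this subsection are deterministic. They hold for any real array $x_{k,i}(\theta)$ and any decisions such that, with $r$ given by \eqref{eq:r}, each $\bm{m}_{k,i}$ maximizes $x_{k,i}+r_{k,i}$ at the instants concerned. We say that $x$ {\em rises by at most $R$ on $[s,t]$} if
\begin{equation}
x_{k,j}(\theta)-x_{k,i}(\theta)\le R\quad\text{for all $k$, $\theta$ and $s\le i\le j\le t$},
\end{equation}
and that it {\em varies by at most $R$} if the same holds in absolute value. In the lemmas, $1\le s\le t$.

\begin{lemma}[Growth of the leading score]\label{lem:lead}
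If $x$ rises by at most $R$ on $[s,t]$, then, for every $k$,
\begin{equation}
M_{k,t}\le M_{k,s}+(h-1)(R+\eta_s).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
Omit the index $k$ and, for $s\le i\le t$, let $z_i(\theta)=r_i(\theta)+\min_{s\le j\le i}x_j(\theta)-M_s$. Entrywise,
\begin{equation}
z_s\le0,\qquad z_{i+1}-z_i\le r_{i+1}-r_i,\qquad 0\le y_i-M_s-z_i\le R.\label{eq:z}
\end{equation}
The last relation implies $z_i(\bm{m}_i)\ge z_i(\theta)-R$ for all $\theta$. Define
\begin{equation}
c_j=\sum_{u=j}^{H-1}\Big(\frac{R}{u+1}+\frac{\eta_s}{u}\Big),\qquad j=1,\dots,H.
\end{equation}
We show by induction on $i$ that the arithmetic mean of $z_i$ over any set $\mathcal J\subseteq\Theta$ of $j\geq1$ elements is at most $c_j$. This is true for $i=s$.

By \eqref{eq:r}, passing from $r_i$ to $r_{i+1}$ adds nonnegative amounts of total $\eta_i$, and removes $\eta_i$ from the entry $\bm{m}_i$. Hence, if $\bm{m}_i\in\mathcal J$, the mean over $\mathcal J$ does not increase. If $\bm{m}_i\notin\mathcal J$, let $\zeta$ be the mean of $z_i$ over $\mathcal J$. The mean of $z_i$ over $\mathcal J\cup\{\bm{m}_i\}$ is at least $\zeta-R/(j+1)$, so that $\zeta\le c_{j+1}+R/(j+1)$. The mean of $z_{i+1}$ over $\mathcal J$ is then at most $\zeta+\eta_s/j\le c_j$, which completes the induction.

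Taking $j=1$ and using \eqref{eq:z}, we obtain $M_t-M_s\le c_1+R\le(1+\log H)(R+\eta_s)$.
\end{proof}

The bound does not depend on the length of the interval, nor on what the neighbors say. We use it next to show that all agents name each hypothesis about equally often. Introduce the weighted counts
\begin{equation}
w_k^{s,t}(\theta)\triangleq\sum_{i=s}^{t-1}\eta_i\,\I[\bm{m}_{k,i}=\theta].
\end{equation}

\begin{lemma}[Agreement of the counts]\label{lem:counts}
Suppose that $x$ rises by at most $R$ on $[s,t]$, and let $D=\bar M_s-\bar M_t+h(R+\eta_s)$. Then, for all $k$, $\ell$ and $\theta$,
\begin{equation}
v_k\,|r_{k,t}(\theta)-r_{k,s}(\theta)|\le D,\qquad |w_k^{s,t}(\theta)-w_\ell^{s,t}(\theta)|\le\kappa D.\label{eq:counts}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
Fix $\theta$, write $w_k=w_k^{s,t}(\theta)$, and let
\begin{equation}
\Delta_k=r_{k,t}(\theta)-r_{k,s}(\theta)=\sum_\ell a_{\ell k}w_\ell-w_k,\qquad D_k=M_{k,s}-M_{k,t}+h(R+\eta_s).
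\end{equation}
Lemma~\ref{lem:lead} gives $D_k\ge0$. We claim that $\Delta_k\ge-D_k$. If agent $k$ does not name $\theta$ at the instants $s,\dots,t-1$, then $\Delta_k\ge0$. Otherwise, let $u$ be the last of these instants at which it does. Then $r_{k,t}(\theta)\ge r_{k,u}(\theta)-\eta_s$, while $y_{k,u}(\theta)=M_{k,u}$ and $y_{k,s}(\theta)\le M_{k,s}$. Therefore
\begin{equation}
\Delta_k\ge M_{k,u}-M_{k,s}-R-\eta_s\ge-D_k,
\end{equation}
where the last step applies Lemma~\ref{lem:lead} on $[u,t]$. This proves the claim.

It follows that the negative terms among the $v_k\Delta_k$ add up to at least $-\sum_kv_kD_k=-D$. Since $\sum_kv_k\Delta_k=0$ by \eqref{eq:conserve}, the positive terms add up to at most $D$. This gives the first bound in \eqref{eq:counts}.

For the second bound, let $w'>w''$ be two consecutive distinct values among $w_1,\dots,w_N$, and let $\mathcal C=\{k:w_k\ge w'\}$. The array $q_{k\ell}=v_ka_{\ell k}$ satisfies $\sum_\ell q_{k\ell}=v_k$ and $\sum_kq_{k\ell}=v_\ell$. Its total weight $q$ across the cut $(\mathcal C,\mathcal C^c)$ is therefore the same in both directions, and $q\ge N/\kappa$ by strong connectivity. Thus
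\begin{equation}
D\ge-\sum_{k\in\mathcal C}v_k\Delta_k=\sum_{k\notin\mathcal C,\,\ell\in\mathcal C}q_{k\ell}w_\ell-\sum_{k\in\mathcal C,\,\ell\notin\mathcal C}q_{k\ell}w_\ell\ge q\,(w'-w'').
\end{equation}
There are fewer than $N$ such gaps, and each is at most $\kappa D/N$.
\end{proof}

\begin{lemma}[Hypotheses named by all agents]\label{lem:common}
Suppose that $x$ varies by at most $R$ on $[s,t]$, and that every agent names $\theta$ at least once during the instants $s,\dots,t$. Then, for $s\le i\le t$,
\begin{equation}
\max_{\theta'}\bar x_i(\theta')-\bar x_i(\theta)\le2h(R+\eta_s).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:common}]
Let $u\le t$ be the last instant at which agent $k$ names $\theta$. By Lemma~\ref{lem:lead} on $[u,t]$,
\begin{equation}
y_{k,t}(\theta)\ge M_{k,u}-R-\eta_s\ge M_{k,t}-h(R+\eta_s).
\end{equation}
Averaging over $k$ and using \eqref{eq:conserve} gives $\max_{\theta'}\bar x_t(\theta')-\bar x_t(\theta)\le h(R+\eta_s)$. Replacing $t$ by $i$ changes the left-hand side by at most $2R\le hR$.
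\end{proof}

Lemmas~\ref{lem:counts} and \ref{lem:common} provide a dichotomy for any period during which the evidence changes little. A hypothesis that is named by everybody, not necessarily at the same time, is nearly the best one for the pooled evidence. A hypothesis that is avoided by even one agent is rarely named by anybody.

\subsection{Truth learning}

We now return to random data. By Assumption~\ref{as:supp}, each process $e^{x_{k,i}(\theta)}$ is a positive martingale with respect to the history of all observations. We shall use Ville's inequality: a nonnegative supermartingale with initial mean $z$ ever reaches the level $z'>0$ with probability at most $z/z'$.

\begin{lemma}[Bounded social influence]\label{lem:influence}
Let Assumptions~\ref{as:init} and \ref{as:supp} hold. Given $n\ge1$ and $\rho>0$, let $\mathcal E$ be the event that $x$ rises by at most $\rho$ on $[0,2n]$, and let $\Gamma=\sigma_0+2h(\rho+\eta)$. Then $\Prob[\mathcal E^c]\le2nNHe^{-\rho}$. On $\mathcal E$, for $1\le s\le t\le2n$ and all $k,\ell,\theta$,
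\begin{equation}
0\le\bar M_t\le\Gamma,\qquad|r_{k,t}(\theta)|\le\Gamma/v_k,\qquad|w_k^{s,t}(\theta)-w_\ell^{s,t}(\theta)|\le\kappa\Gamma.\label{eq:influence}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Apply Ville's inequality to $e^{x_{k,j}(\theta)-x_{k,i}(\theta)}$, $j\ge i$, and take a union bound over $k$, $\theta$ and $0\le i<2n$. This bounds $\Prob[\mathcal E^c]$. On $\mathcal E$ we have $M_{k,1}\le\sigma_0+\rho$, so Lemma~\ref{lem:lead} gives $\bar M_t\le\sigma_0+h(\rho+\eta)$. Also, $\bar M_t\ge\bar x_t(\theta_0)=0$. Hence $D\le\Gamma$ in Lemma~\ref{lem:counts} for every interval $[s,t]$. The remaining claims follow from \eqref{eq:counts} and $r_{k,1}=0$.
\end{proof}

\begin{theorem}[Truth learning from decisions]\label{th:learn}
Let Assumptions~\ref{as:init}--\ref{as:id} hold, and let $\tau$ be the supremum of the instants at which some agent names a wrong hypothesis, with $\tau=0$ if there are none. There are constants $C,c>0$, depending only on $A$, $H$, $\eta$ and $\sigma_0$, such that, for all $n\geq 1$,
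\begin{equation}
\Prob[\tau\ge2n]\le Cn\exp\big\{-c\,n\min(\beta,\eta_{2n})\big\}.\label{eq:tail}
\end{equation}
In particular, $\tau$ is almost surely finite and has finite moments of all orders.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:learn}]
Take $\mathcal E$ and $\Gamma$ from Lemma~\ref{lem:influence}, with $\rho$ to be chosen, and let $\Lambda=2\Gamma/\min_kv_k$. Let $\mathcal E'$ be the event that $x_{k,i}(\theta)<-\Lambda$ for all $i\ge n$ and all $(k,\theta)$ such that agent $k$ distinguishes $\theta$ from $\theta_0$. For such a pair, $e^{x_{k,i}(\theta)/2}$ is a supermartingale whose mean at instant $n$ is at most $e^{\sigma_0/2-n\beta}$. Consequently,
\begin{equation}
\Prob[(\mathcal E')^c]\le NH\,e^{(\Lambda+\sigma_0)/2-n\beta}.
\end{equation}
On $\mathcal E\cap\mathcal E'$ we have the following property:
\begin{equation}
\left.\begin{array}{l}
i\ge n,\quad\max_{\theta'}|r_{k,i}(\theta')|\le\Lambda/2,\\[2pt]
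k\text{ distinguishes $\theta$ from $\theta_0$}
\end{array}\right\}\ \Longrightarrow\ y_{k,i}(\theta)<-\Lambda/2\le y_{k,i}(\theta_0).\label{eq:excluded}
\end{equation}
By \eqref{eq:influence} and Assumption~\ref{as:id}, each $\theta\ne\theta_0$ is therefore avoided by some agent throughout the instants $n,\dots,2n-1$. By \eqref{eq:influence} again, every agent names it at most $\kappa\Gamma/\eta_{2n}$ times in that period. If $NH\kappa\Gamma<n\eta_{2n}$, there is thus an instant $i$ in the period at which all agents name $\theta_0$.

This unanimity persists. Indeed, it implies $r_{k,i+1}=r_{k,i}$, so \eqref{eq:excluded} applies at both $i$ and $i+1$. The scores of the hypotheses that agent $k$ does not distinguish from $\theta_0$ are almost surely unchanged. The set of maximizers is then the same at the two instants, and so is the decision. By induction, all agents name $\theta_0$ forever, and $\tau<2n$.

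Now let $u=n\min(\beta,\eta_{2n})$ and $\rho=cu$, so that $\Gamma=2hcu+\sigma_0+2h\eta$. We can choose $c\le1/2$ and $u_0$, depending only on $A,H,\eta,\sigma_0$, such that $NH\kappa\Gamma<u$ and $\Lambda+\sigma_0\le u$ whenever $u\ge u_0$. In that case,
\begin{equation}
\Prob[\tau\ge2n]\le2nNHe^{-cu}+NHe^{-u/2}.
\end{equation}
The choice $C=\max(3NH,e^{cu_0})$ gives \eqref{eq:tail} for every $u$. The last assertion follows because $u$ grows at least as a multiple of $n^{1-\gamma}$.
\end{proof}

Theorem~\ref{th:learn} shows that the mislearning observed in \cite{source} is not an unavoidable consequence of discussing only the most likely hypothesis. With the update \eqref{eq:combine}, no initialization leads to a lasting error, and the identifiability condition is the one used for full belief sharing. For $\gamma=0$ the algorithm is time-invariant and $\tau$ has an exponential tail. If agents transmit only when their decision changes, the total number of transmissions is at most $N(\tau+1)$, without any knowledge of the size or diameter of the network.

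\begin{remark}[Decisions and confidence]
Theorem~\ref{th:learn} concerns decisions. After instant $\tau$, the ratio between an agent's beliefs in $\theta_0$ and in a locally indistinguishable hypothesis stays constant, so $\bm{\mu}_{k,i}(\theta_0)$ need not tend to one. A belief that collapses onto the truth is obtained, as in \cite{sundaram}, by reporting the point mass at $\bm{m}_{k,i}$. Since belief decay rates can be altered by such post-processing \cite{scala}, we measure performance by error probabilities.\hfill$\square$
\end{remark}

\subsection{Comparison with the fusion center}

We next consider the setting in which $\bar x_i$ is the optimal decision statistic.

\begin{assumption}[Bayesian benchmark]\label{as:bayes}
The true hypothesis is drawn uniformly from $\Theta$, the initial beliefs are uniform, the data are independent across agents given the hypothesis, and $A$ is doubly stochastic.\hfill$\square$
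\end{assumption}

The last condition does not restrict the topology. Self-weights cancel in \eqref{eq:combine}, and any $A$ becomes doubly stochastic once its off-diagonal entries are replaced by $v_ka_{\ell k}$ and its diagonal is adjusted. On undirected graphs one can use Metropolis weights, for which $\kappa\le N^3$.

Let $p_{k,i}$ be the probability, averaged over the prior, that $\bm{m}_{k,i}$ is wrong. Let $p_i^\star$ be the error probability of the maximum a posteriori rule that sees the data of all agents up to instant $i$. No scheme can have error probability below $p^\star_i$, whatever it communicates.

To exploit Lemmas~\ref{lem:counts} and \ref{lem:common}, we need the evidence to change little most of the time. After clipping, this is true for every statistical model.

\begin{lemma}[Variation of the clipped evidence]\label{lem:qv}
Let Assumptions~\ref{as:init} and \ref{as:supp} hold, fix $\theta_0$ and $K\ge1$, and let $\tilde x_{k,i}(\theta)$ be the projection of $x_{k,i}(\theta)$ onto $[-K,K]$. For any bounded stopping times $s_0\le s_1\le\cdots$,
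\begin{equation}
\E\sum_{b\geq 0}\big(\tilde x_{k,s_{b+1}}(\theta)-\tilde x_{k,s_b}(\theta)\big)^2\le20K^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:qv}]
Let $Z_b=\exp\{x_{k,s_b}(\theta)\}$, which is a martingale by optional sampling. For $z>0$, let $f(z)$ be the projection of $\log z$ onto $[-K,K]$, and let $g(z)=\min(e^Kz-1,0)$. Both $g$ and $f+g$ are concave. Hence $U_b=K-(f+g)(Z_b)$ and $U'_b=-g(Z_b)$ are submartingales, with values in $[0,2K+1]$ and $[0,1]$, respectively. Since $U_b\geq0$,
\begin{equation}
\E(U_{b+1}-U_b)^2=\E[U_{b+1}^2-U_b^2]-2\,\E[U_b(U_{b+1}-U_b)]\le\E[U_{b+1}^2-U_b^2],
\end{equation}
and likewise for $U'_b$. Summing over $b$ and using $f(Z_b)=K-U_b+U_b'$, we obtain the bound $2(2K+1)^2+2\le20K^2$.
\end{proof}

\begin{theorem}[Regret against the fusion center]\label{th:regret}
Let Assumptions~\ref{as:supp} and \ref{as:bayes} hold, and let $\eta_i=1/\sqrt i$. There is an absolute constant $C_0$ such that, for every choice of the likelihoods, every agent $k$ and every $T\ge1$,
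\begin{equation}
0\le\sum_{i=1}^T\big(p_{k,i}-p^\star_i\big)\le C_0\,\kappa N^4H^2h^4\,\sqrt T\,\log^3(NHT).\label{eq:regret}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:regret}]
Here $v_\ell=1/N$, $\sigma_0=0$ and $\eta=1$, and the posterior of the fusion center is $\pi_i(\theta)\propto e^{N\bar x_i(\theta)}$. Define the gap
\begin{equation}
G_i=\max_\theta\bar x_i(\theta)-\bar x_i(\bm{m}_{k,i}).
\end{equation}
Since $\bm{m}_{k,i}$ is a function of the data up to instant $i$,
\begin{equation}
0\le p_{k,i}-p_i^\star=\E\Big[\max_\theta\pi_i(\theta)-\pi_i(\bm{m}_{k,i})\Big]\le\E\big[1-e^{-NG_i}\big]\le N\,\E\min(G_i,1).\label{eq:reduce}
\end{equation}
From now on we condition on $\theta_0$, fix $n\geq1$, and consider the instants $n\le i<2n$. Apply Lemma~\ref{lem:influence} with $\rho=\log(2NHn^2)$, so that $\Prob[\mathcal E^c]\le1/n$, and set
\begin{equation}
K=2N\Gamma+1\le13Nh\log(NHn).\label{eq:K}
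\end{equation}

{\em Step 1: clipping does not affect the decisions.} On $\mathcal E$, for $1\le i\le2n$, we have $x_{\ell,i}(\theta)\le\rho<K$ and $|r_{\ell,i}(\theta)|\le N\Gamma$. In particular, $x\le\tilde x$. If $x_{\ell,i}(\theta)<-K+1$, then the score of $\theta$ is smaller than $-N\Gamma\le y_{\ell,i}(\theta_0)$, whether it is computed from $x$ or from $\tilde x$. Thus
\begin{equation}
x_{\ell,i}(\bm{m}_{\ell,i})\ge-K+1,\label{eq:notclipped}
\end{equation}
and replacing $x$ by $\tilde x$ changes neither the maximizers nor the leading scores. On $\mathcal E$, Lemmas~\ref{lem:counts} and \ref{lem:common} can therefore be applied to $\tilde x$.

{\em Step 2: partition into quiet blocks.} Fix $\delta$ with $\eta_n\le\delta\le1/(6h)$, and let $\|\cdot\|$ be the maximum norm over agents and hypotheses. Define the stopping times
\begin{equation}
s_0=n,\qquad s_{b+1}=\min\big(2n,\ \inf\{i>s_b:\|\tilde x_i-\tilde x_{s_b}\|>\delta\}\big).
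\end{equation}
Let $B$ be the first index with $s_B=2n$. For $b<B$, {\em block $b$} consists of the instants $s_b,\dots,s_{b+1}-1$. Let $J_b=\|\tilde x_{s_{b+1}}-\tilde x_{s_b}\|$ and $V=\sum_{b<B}J_b^2$. Lemma~\ref{lem:qv} gives $\E V\le20NHK^2$. Since $J_b>\delta$ for all blocks except possibly the last,
\begin{equation}
B\delta\le\delta+V/\delta,\qquad\sum_{b<B}J_b\le\delta+V/\delta.\label{eq:blocks}
\end{equation}
The array $\tilde x$ varies by at most $2\delta$ on $[s_b,s_{b+1}-1]$, and by at most $2\delta+J_b$ on $[s_b,s_{b+1}]$.

{\em Step 3: counting large gaps.} We work on $\mathcal E$. Let $i$ belong to block $b$, and suppose that $\theta=\bm{m}_{k,i}$ is named by every agent during this block. By \eqref{eq:notclipped} and $2\delta<1$, we have $\tilde x_{\ell,i}(\theta)>-K$, and hence $\tilde x_{\ell,i}(\theta)=x_{\ell,i}(\theta)$, for every $\ell$. Since $x\le\tilde x$ in all other entries, $G_i$ is at most the gap computed from $\tilde x$. Lemma~\ref{lem:common} then gives
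\begin{equation}
G_i\le2h(2\delta+\eta_n)\le6h\delta .
\end{equation}
Consequently, $G_i>6h\delta$ is possible only when agent $k$ names a hypothesis that some agent avoids throughout the block. By Lemma~\ref{lem:counts} on $[s_b,s_{b+1}]$, the number of such instants in block $b$ is at most
\begin{equation}
\frac{H\kappa}{\eta_{2n}}\Big(\bar M_{s_b}-\bar M_{s_{b+1}}+h(3\delta+J_b)\Big).
\end{equation}
When we sum over $b$, the leading scores telescope to $\bar M_n-\bar M_{2n}\le\Gamma$. In view of \eqref{eq:blocks},
\begin{equation}
\I[\mathcal E]\sum_{i=n}^{2n-1}\I[G_i>6h\delta]\le H\kappa\sqrt{2n}\,\Big(\Gamma+4h\delta+\frac{4hV}{\delta}\Big).
\end{equation}
Taking expectations and using $\Gamma+4h\delta\le K$, we arrive at
\begin{equation}
\sum_{i=n}^{2n-1}\Prob[\mathcal E,\ G_i>6h\delta]\le\frac{81\,\kappa hNH^2K^2\sqrt{2n}}{\delta}.\label{eq:weak}
\end{equation}

{\em Step 4: integration over the scales.} We have
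\begin{equation}
\min(G_i,1)\le6h\eta_n+6h\int_{\eta_n}^{1/(6h)}\I[G_i>6h\delta]\,d\delta,
\end{equation}
where the integral is omitted if $\eta_n>1/(6h)$. Together with \eqref{eq:weak} and $\Prob[\mathcal E^c]\le1/n$, this yields
\begin{equation}
\sum_{i=n}^{2n-1}\E\min(G_i,1)\le1+6h\sqrt n+243\,\kappa h^2NH^2K^2\sqrt{2n}\,\log n .
\end{equation}
The bound is the same for every $\theta_0$. Inserting \eqref{eq:K}, summing over the powers of two $n\le T$, and using \eqref{eq:reduce}, we obtain \eqref{eq:regret}.
\end{proof}

Theorem~\ref{th:regret} requires neither identifiability nor any bound on the likelihood ratios. Some hypotheses may be easy to exclude while others are arbitrarily close, and the agents may differ arbitrarily in the quality of their data. When the problem is identifiable, we can also compare the lifetime numbers of mistakes
\begin{equation}
S_k\triangleq\sum_{i=1}^\infty p_{k,i},\qquad S^\star\triangleq\sum_{i=1}^\infty p_i^\star .
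\end{equation}

\begin{theorem}[First-order optimality]\label{th:total}
Let Assumptions~\ref{as:supp}--\ref{as:bayes} hold, and let $\eta_i=1/\sqrt i$. There is a constant $C_1$, depending only on $A$ and $H$, such that, for every $k$,
\begin{equation}
S^\star\le S_k\le S^\star+C_1\,\beta^{-1/2}\log^{7/2}(1/\beta).\label{eq:total1}
\end{equation}
Suppose further that, for each pair of hypotheses, the nonzero distances $\beta_\ell(\theta,\theta')$ of the different agents are within a factor $\lambda$ of one another. (For identical likelihoods, as in \cite{source}, $\lambda=1$.) Then, with $C_2$ depending only on $A$, $H$ and $\lambda$,
\begin{equation}
S_k\le S^\star+C_2\sqrt{2+S^\star}\,\log^{7/2}(2+S^\star).\label{eq:total2}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:total}]
Take $C$ and $c$ from Theorem~\ref{th:learn}, and let $n_0=\lceil4\log(1/\beta)/(c\beta)\rceil$. By \eqref{eq:tail},
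\begin{equation}
\sum_{i\ge2n_0}p_{k,i}\le2C\sum_{n\ge n_0}n\Big(e^{-c\beta n}+e^{-c\sqrt{n/2}}\Big).
\end{equation}
The right-hand side is bounded independently of $\beta$, because $e^{-c\beta n/2}\le\beta^2$ for $n\ge n_0$ and $\sum_{n\ge1}ne^{-c\beta n/2}\le4/(c\beta)^2$. Theorem~\ref{th:regret} with $T=2n_0$ now gives \eqref{eq:total1}.

For \eqref{eq:total2}, it suffices to bound $1/\beta$ by a multiple of $2+S^\star$. This is immediate if $\beta=1/2$. Otherwise, take a pair $\theta,\theta'$ for which some agent has distance $\beta$, so that $\sum_\ell\beta_\ell(\theta,\theta')\le N\lambda\beta$. Let $P$ and $P'$ be the joint densities of all the data up to instant $i$ under these two hypotheses. By the Cauchy--Schwarz inequality,
\begin{equation}
p_i^\star\ge\frac1H\int\min(P,P')\ge\frac1{2H}\Big(\int\sqrt{PP'}\Big)^2\ge\frac{e^{-2N\lambda\beta i}}{2H}.
\end{equation}
Summing over $i$ gives $1+2HS^\star\ge(1-e^{-2N\lambda\beta})^{-1}\ge1/(2N\lambda\beta)$, as required.
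\end{proof}

According to \eqref{eq:total2}, for fixed $A$, $H$ and $\lambda$, the ratio $S_k/S^\star$ tends to one along {\em any} sequence of problems with $S^\star\to\infty$. Thus, when learning takes long, no richer exchange can reduce the number of mistakes by more than a vanishing fraction, even an instantaneous exchange of all raw data.

\section{Illustrative examples}

\subsection{Weak binary observations}

Let $H=2$, and let each observation equal the true hypothesis with probability $(1+\varepsilon)/2$, in the setting of Theorem~\ref{th:total}. At instant $i$, the fusion center takes a majority vote over $Ni$ samples. Let $Q$ be the standard Gaussian tail function. For a fixed network and $\varepsilon\to0$, the central limit theorem, with Hoeffding's inequality providing domination, gives
\begin{equation}
S^\star\sim\frac1{N\varepsilon^2}\int_0^\infty Q(\sqrt u)\,du=\frac1{2N\varepsilon^2}.
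\end{equation}
For small $\varepsilon$ we have $\beta=-\frac12\log(1-\varepsilon^2)\sim\varepsilon^2/2$, so Theorem~\ref{th:total} yields, for every agent,
\begin{equation}
S_k=S^\star+O\big(\varepsilon^{-1}\log^{7/2}(1/\varepsilon)\big)\sim\frac1{2N\varepsilon^2}.
\end{equation}
This is asymptotically $N$ times smaller than the number of mistakes of an isolated Bayesian agent.

In the same example, \cite[Thm.~1]{brandl} states that, whatever the strategies, some agent has error exponent at most $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\sim2\varepsilon^2$. The fusion center has exponent $N\beta\sim N\varepsilon^2/2$. Judged by the exponent, a network that shares decisions is worth at most about four agents who pool their data. Judged by the expected number of mistakes, it is worth all $N$. The two statements are compatible because the exponent describes instants so late that they contribute a negligible share of the mistakes.

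\subsection{Unbalanced approach}

The exact balance in \eqref{eq:combine} is necessary. Take $H=2$ and a constant step size $\eta$, and multiply the term $\I[\bm{m}_{k,i}=\theta]$ in \eqref{eq:combine} by a factor $\alpha\ne1$. Plain imitation corresponds to $\alpha=0$. Each unanimous instant now adds $(1-\alpha)\eta$ to every agent's log-odds in favor of the common decision.

When $\alpha<1$, consider the preceding example with $\log\frac{1+\varepsilon}{1-\varepsilon}<(1-\alpha)\eta$. With positive probability, all the first observations are wrong, and so are all the first decisions. The reinforcement received at each instant then outweighs the next observation, and the agents remain wrong forever.

When $\alpha>1$, let one agent have informative data and another have uninformative data. If all agents named $\theta_0$ from some instant on, the log-odds of the latter in favor of $\theta_0$ would decrease by $(\alpha-1)\eta$ at every step, which is a contradiction. Mistakes therefore never stop. On every network, $\alpha=1$ is the only value for which Theorem~\ref{th:learn} holds.

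\subsection{Concluding remarks}

We have shown that agents who name only their most likely hypothesis can learn on every strongly connected network, and can do so with nearly the smallest possible number of mistakes. It suffices that each agent debit its own statements exactly as it credits those of its neighbors.

The guarantees have limits. They compare cumulative error probabilities, and do not bound the ratio $p_{k,i}/p_i^\star$ at late instants. The constant in \eqref{eq:regret} is polynomial in $N$, $H$ and $\kappa$ but has not been optimized, so the bound is informative only for horizons that are long relative to the network. Finally, we do not claim that $\sqrt T$ is the smallest regret achievable by sharing decisions, and determining the optimal order remains open.

\end{document}
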